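\documentclass[11pt]{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,natbib,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newenvironment{proofsketch}{\begin{proof}[Proof sketch]}{\end{proof}}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\CE}{\mathrm{CE}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\tnu}{\tilde\nu}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\Ent}{Ent}

\title{PICPIs in High Dimensions:\\ Certifying Strata That Contain No Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
How finely one may condition is usually thought to be limited by the amount of data in the strata. We study this question for self-consistent regions, the $d$-dimensional form of the prediction-interval-conditional prediction intervals (PICPIs) of Yang et al. These are sets $C$ such that
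\[
\E[Y\mid p(X)\in C]\in C.
\]
A region that locates a prediction to a small root-mean-square accuracy $r$ typically has probability $e^{-\Omega(d)}$. We show that polynomially many labels nevertheless suffice to certify the region reported for a new prediction. Given the law of the predictions, our procedure is valid for every outcome with bounded residuals, with no smoothness assumption. If that law is nondegenerate and satisfies a log-Sobolev inequality, the procedure certifies a calibrated model from
\[
n=d^{\,(\log(1/r)+O(1))/r^2}
\]
labels. No procedure, with regions of any shape, improves the leading term of this exponent. The law need not be known when unlabeled predictions are plentiful. Nor need it be known when it is strongly log-concave, where we give a polynomial-time procedure. The analysis also yields prediction sets whose coverage holds conditionally on exponentially small balls.
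\end{abstract}

\section{Introduction}

An inference is more relevant to a particular case when it is made within a class of similar cases \citep{cox}. The obstacle is that a narrow class holds few observations. In distribution-free inference this obstacle takes the form of impossibility theorems: one cannot condition on the value of a continuous covariate, or on a continuous prediction \citep{bcrt,barber,gupta}. Positive results therefore use strata large enough for the sample to visit.

\citet{picpi} proposed strata that are their own uncertainty statements. For a fitted model $p$, they call an interval $I$ a PICPI if $\E[Y\mid p(X)\in I]\in I$. They certify each interval from the labels that fall inside it, and obtain widths of order $n^{-1/3}$, up to logarithms and the prediction error. With several classes they treat one coordinate at a time. A decision maker, however, sees the whole prediction. For $Y,p(X)\in\R^d$ the corresponding requirement is
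\begin{equation}\label{eq:sc}
\E[Y\mid p(X)\in C]\in C,\qquad C\subset\R^d .
\end{equation}

This appears to be out of reach. Suppose the coordinates of $p(X)$ fluctuate on a unit scale, and $C$ has radius $r\sqrt d$ for a small constant $r$. Then $C$ usually has probability $e^{-\Omega(d)}$. \citet{leebarber} showed that inference on most of $K$ equally likely disjoint strata takes about $\sqrt K$ observations, which is still exponential here. In the worst case, even testing the calibration of a vector prediction takes exponentially many \citep{ghr}.

We show that for a broad nonparametric class of prediction laws the answer is polynomial, and we find the exponent. The reason is that strata can overlap. The means of a bounded outcome over disjoint cells are unrelated numbers. Its means over all balls of radius $r\sqrt d$ turn out to have only polynomially many significant degrees of freedom, however rough the regression function is. These can be checked with labels that lie far from the ball in question.

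We make three contributions.
\begin{enumerate}
\item We give a procedure that is valid for every prediction law and every outcome with bounded residuals (Theorem~\ref{thm:valid}). For nondegenerate log-Sobolev laws it uses $d^{(\log(1/r)+O(1))/r^2}$ labels. We prove a matching lower bound over all procedures and all shapes of region (Theorem~\ref{thm:main}).
\item The guarantee concerns the region reported at a random test point, and it uses information about the prediction law. Dropping either feature makes the problem exponential (Proposition~\ref{prop:nec}). The information can come from unlabeled data, with fully distribution-free validity (Theorem~\ref{thm:pool}). For strongly log-concave laws, it is enough to know that the law belongs to this class (Theorem~\ref{thm:poly}).
\item From polynomially many labels, we construct prediction sets with coverage conditional on an exponentially small ball of logits, features or covariates (Theorem~\ref{thm:sets}).
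\end{enumerate}

Section~\ref{sec:def} defines the problem and gives the algorithm. Section~\ref{sec:prop} determines the label complexity. Section~\ref{sec:inf} treats unknown prediction laws and prediction sets. Sections~\ref{sec:rel} and~\ref{sec:con} discuss earlier work and open questions. Complete proofs are in the Supplementary Materials.

\section{Definition, Algorithmic Construction, and Validity}\label{sec:def}

Let $d\ge2$, let $p:\mathcal X\to\R^d$ be fixed, and let $\nu$ be the law of $Z=p(X)$. We assume that $\|Y-Z\|\le\sqrt d$ in Euclidean norm, as holds when $Y\in\{0,1\}^d$ and $Z\in[0,1]^d$. Write $\mathcal P(\nu)$ for the set of all laws of $(Z,Y)$ with this property and marginal $\nu$. Put
\[
W=\frac{Y-Z}{\sqrt d},\qquad f(z)=\E[W\mid Z=z],\qquad \CE=\big(\E\|f(Z)\|^2\big)^{1/2}.
\]
The model is \emph{calibrated} if $\CE=0$.

\begin{definition}[Self-consistent region]
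A bounded Borel set $C$ is \emph{self-consistent} if $\nu(C)>0$ and \eqref{eq:sc} holds. It has \emph{radius $r$} if it is contained in a ball of Euclidean radius $R=r\sqrt d$. We always take $r\in(0,1]$.
\end{definition}

A \emph{rule} receives an i.i.d.\ sample $D=\{(Z_a,Y_a)\}_{a=1}^n$ and an independent test prediction $Z_0\sim\nu$. It either abstains or returns a region containing $Z_0$. It may be randomized and may depend on $\nu$. Membership in the returned region is assumed jointly measurable.

\begin{definition}[Certification]
A rule \emph{certifies at level $\alpha$} for $\nu$ if
\begin{enumerate}
\item[(i)] under every law in $\mathcal P(\nu)$, the probability that it returns a region that is not self-consistent is at most $\alpha$;
\item[(ii)] under every calibrated law in $\mathcal P(\nu)$, it abstains with probability at most $\alpha$.
\end{enumerate}
\end{definition}

Our regions are the closed balls $B_s=B(s,R)$. Let $V$ be their volume and let $m(s)=\nu(B_s)$. Given $Z_0$, draw a center $S$ uniformly from $B(Z_0,R)$. This randomization is borrowed from \citet{hore}. The law $\tnu$ of $S$ has density $m/V$, and given $S$ the test pair has the law of $(Z,Y)$ conditioned on $Z\in B_S$. Thus conditioning on the reported ball is the same as conditioning on its stratum.

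Define the averaging operator $T:L^2(\nu)\to L^2(\tnu)$ and the \emph{depth} $h$ by
\[
T\phi(s)=\E[\phi(Z)\mid Z\in B_s],\qquad h(s)=r-\frac{\|\E[Z\mid Z\in B_s]-s\|}{\sqrt d}.
\]
Operators act on vector-valued functions coordinatewise. By the triangle inequality,
\begin{equation}\label{eq:suff}
\|Tf(s)\|\le h(s)\quad\Longrightarrow\quad B_s\text{ is self-consistent}.
\end{equation}
We discard balls of unusually low mass. Let $\mu$ be the density of $\nu*\mathcal N(0,r^2I)$. For $\gamma\in(0,1)$ set
\[
\Omega_\gamma=\big\{s:\ m(s)\ge\gamma\max\{(r/3)^d,\,V\mu(s)\}\big\},\qquad T_\gamma=\one_{\Omega_\gamma}T .
\]
The contraction $T_\gamma$ is compact, because $\|T_\gamma\|_{\HS}^2=\int_{\Omega_\gamma}m^{-1}\,d\tnu<\infty$. Let $N(\epsilon,\gamma)$ be the number of its singular values that exceed $\epsilon\in(0,1)$. None of these objects depends on the labels.

\begin{algorithm}[ht]
\caption{Self-consistent balls, with parameters $r,\epsilon,\delta$}\label{alg}
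\begin{algorithmic}[1]
\Procedure{Calibration}{sample $D$, prediction law $\nu$}
\State Let $\sigma_1,\dots,\sigma_N$ be the singular values of $T_\delta$ above $\epsilon$.
\State Let $\phi_1,\dots,\phi_N$ be the corresponding orthonormal singular functions in $L^2(\nu)$.
\State \textbf{Fail} if $n<16\sqrt{N\vee1}/(\delta\epsilon^2)$.
\State $\displaystyle\widehat\Theta\gets\frac1{n(n-1)}\sum_{a\ne b}\langle W_a,W_b\rangle\sum_{i\le N}\sigma_i^2\phi_i(Z_a)\phi_i(Z_b)$
\State \textbf{Pass} if $\widehat\Theta\le2\epsilon^2$, and \textbf{fail} otherwise.
\EndProcedure
\Procedure{Inference}{test prediction $Z_0$}
\State Draw $S$ uniformly from $B(Z_0,R)$.
\State \textbf{Return} $B_S$ if \textsc{Calibration} passed, $S\in\Omega_\delta$ and $h(S)\ge4\epsilon/\sqrt\delta$.
\State Otherwise \textbf{abstain}.
\EndProcedure
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Validity]\label{thm:valid}
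For every $\nu$, every law in $\mathcal P(\nu)$ and every $n$, the probability that Algorithm~\ref{alg} returns a ball with $\|Tf(S)\|>2\epsilon/\sqrt\delta$ is at most $\delta$. In particular, it returns a ball that is not self-consistent with probability at most $\delta$.

Suppose that $n\ge16\sqrt{N(\epsilon,\delta)\vee1}/(\delta\epsilon^2)$ and $\|T_\delta f\|_2\le\epsilon$; the latter holds if $\CE\le\epsilon$. Then \textsc{Calibration} passes with probability at least $1-\delta$.
\end{theorem}

\begin{proofsketch}
The statistic $\widehat\Theta$ estimates $\|T_\delta f\|_2^2$ with bias at most $\epsilon^2$. Markov's inequality turns this average into a statement about the reported ball. See Supplementary Material~\ref{pf:valid}.
\end{proofsketch}

\section{Properties of Self-Consistent Regions}\label{sec:prop}

As in \citet{picpi}, regularity of the predictions is needed for efficiency and not for validity. Their lower bound on the density is replaced by the following condition.

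\begin{definition}[$\lambda$-regularity]
For $\lambda\in(0,1]$, a law $\nu$ on $\R^d$ is \emph{$\lambda$-regular} if $\E\|Z-\E Z\|^2\ge\lambda d$ and, for all locally Lipschitz $g\in L^2(\nu)$,
\begin{equation}\label{eq:lsi}
\Ent_\nu(g^2):=\int g^2\log\frac{g^2}{\int g^2d\nu}\,d\nu\ \le\ 2\int\|\nabla g\|^2\,d\nu .
\end{equation}
\end{definition}

The log-Sobolev inequality \eqref{eq:lsi} holds for the standard Gaussian, the uniform law on $[0,1]^d$, and every $1$-strongly log-concave law. It is preserved by products and by $1$-Lipschitz maps \citep{bgl}. It therefore covers, for example, any $1$-Lipschitz model applied to standard Gaussian covariates. It places no restriction on $Y$.

\begin{theorem}[Label complexity]\label{thm:main}
Fix $\lambda,r\in(0,1]$ and $\alpha\in(0,1/3]$. Let $n_d^*$ be the least $n\ge1$ such that every $\lambda$-regular law on $\R^d$ admits a rule that certifies at level $\alpha$ with regions of radius $r$. Then
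\[
\frac{\log\frac1r-12}{r^2}\le\liminf_{d\to\infty}\frac{\log n_d^*}{\log d}\le\limsup_{d\to\infty}\frac{\log n_d^*}{\log d}\le\frac{\log\frac1r+3\log\frac1{\lambda\alpha}+20}{r^2}.
\]
The lower bound holds already for $\nu=\mathcal N(0,I_d)$. The upper bound is attained by Algorithm~\ref{alg} with $\delta=\alpha/4$ and $\epsilon=10^{-4}\lambda^2r\sqrt\delta$, and its abstention probability is at most $\alpha$ whenever $\CE\le\epsilon$.
\end{theorem}

With $d^\kappa$ labels and $d\to\infty$, the best radius is therefore
\[
r=(1+o(1))\sqrt{\frac{\log\kappa}{2\kappa}}\qquad(\kappa\to\infty).
\]
This is the high-dimensional counterpart of the width bound of \citet{picpi}. If $r\le\sqrt\lambda/4$, Lemma~\ref{lem:depth} shows that the certified ball contains a calibration point with probability at most $ne^{-\lambda d/8}$.

\begin{proofsketch}
Lemmas~\ref{lem:hyper}--\ref{lem:depth} show that $N(\epsilon,\delta)$ is polynomial in $d$ and that most balls have depth of order $r$. For the lower bound we let the residual depend on a random polynomial of degree $k\approx2\log(1/r)/r^2$. Fewer than about $d^{k/2}$ labels do not detect it, yet its average over any given region of radius $r$ is large. Since the rule chooses its region after seeing the labels, we also show that the labels have little effect on this average. See Supplementary Materials~\ref{pf:upper} and~\ref{pf:lower}.
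\end{proofsketch}

The next result explains the form of the guarantee. Let $P_0\in\mathcal P(\nu)$ be the calibrated law $Y=Z+\xi\,(1,\dots,1)$, where $\xi$ is an independent fair sign.

\begin{proposition}[Two stronger goals are exponentially hard]\label{prop:nec}
Let $\nu$ be $\lambda$-regular, $\lambda d\ge3$ and $r\le\sqrt\lambda/8$. Consider regions of radius $r$.
\begin{enumerate}
\item[(a)] Suppose a procedure maps $D$ to a collection of regions which, under every law in $\mathcal P(\nu)$, are all self-consistent with probability at least $1-\alpha$. Then under $P_0$ the collection covers $Z_0$ with probability at most $\alpha+ne^{-\lambda d/8}$.
\item[(b)] Suppose a rule is not given $\nu$, sees $M$ i.i.d.\ points in total, labeled or not, and satisfies (i) for every prediction law. Then under $P_0$ it returns a region with probability at most $\alpha+3M^2e^{-\lambda d/24}$.
\end{enumerate}
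\end{proposition}

The proof, in Supplementary Material~\ref{pf:nec}, adapts standard impossibility arguments \citep{barber,ghr}.

\subsection{Supporting lemmas}

In these lemmas $\nu$ satisfies \eqref{eq:lsi} and $A=2\sqrt d/\gamma$.

\begin{lemma}[Smoothing by balls]\label{lem:hyper}
We have $\tnu(\Omega_\gamma^c)\le2\gamma+e^{-d/2}$. For every $q>1$, both $T_\gamma$ and $T_\gamma^*$ have norm at most $A$ from $L^q$ to $L^{1+(1+r^2)(q-1)}$.
\end{lemma}

\begin{proofsketch}
Uniform noise on a ball has density at most $2\sqrt d$ times that of Gaussian noise, for which the inequality is due to \citet{kook}. See Supplementary Material~\ref{pf:hyper}.
\end{proofsketch}

\begin{lemma}[Few significant directions]\label{lem:rank}
Let $b=\log((3/r)^d/\gamma)$ and $k=1+\lceil(7+\log b)/\log(1+r^2)\rceil$. Then $N(\epsilon,\gamma)\le e^2A^{14/r^2}\epsilon^{-2k}$. In particular, for a constant $c$ depending only on $r,\epsilon,\gamma$,
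\[
N(\epsilon,\gamma)\le c\,d^{\frac{2\log(1/\epsilon)}{\log(1+r^2)}+\frac7{r^2}} .
\]
\end{lemma}

\begin{proofsketch}
Applying $T_\gamma$ and $T_\gamma^*$ alternately $O(\log d)$ times takes $L^2$ into $L^\infty$. Paying a factor $A$ at each step would give a superpolynomial bound. At exponent $q$ we give up a little of the gain in integrability and pay only $A^{1/\sqrt q}$. Both losses are then summable. See Supplementary Material~\ref{pf:rank}.
\end{proofsketch}

\begin{lemma}[Small and well-centered strata]\label{lem:depth}
If $\nu$ is $\lambda$-regular and $\lambda d\ge3$, then every ball of Euclidean radius $\sqrt{\lambda d}/4$ has $\nu$-mass at most $e^{-\lambda d/8}$, and
\[
\tnu\{s\in\Omega_\gamma:\ h(s)\le\lambda^2r/1600\}\le4dA^2e^{-\lambda r^2d/50}.
\]
\end{lemma}

\begin{proofsketch}
If the mean prediction lies near the boundary of a ball, two independent predictions from that ball are close to each other. Lemma~\ref{lem:hyper} shows that this is rare. See Supplementary Material~\ref{pf:depth}.
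\end{proofsketch}

\section{Inference via Self-Consistent Regions}\label{sec:inf}

\subsection{Distribution-free inference with unlabeled predictions}

Suppose $\nu$ is unknown, and we have a pool of $M$ i.i.d.\ predictions that includes the test prediction. Draw $n$ members uniformly with replacement and obtain their labels, abstaining if the test point is drawn. Then run Algorithm~\ref{alg} with the empirical law of the pool in place of $\nu$.

\begin{theorem}[Unlabeled data]\label{thm:pool}
Let $\delta\le1/6$ and $M\ge(3/r)^d/(\delta\epsilon^2)$. Under every law with $\|Y-Z\|\le\sqrt d$, this rule returns a ball that is not self-consistent with probability at most $2\delta$.

Suppose also that $\nu$ is $\lambda$-regular, $\CE<\epsilon=10^{-4}\lambda^2r\sqrt\delta$, $d\ge d_0(\lambda,r,\delta)$ and $n\ge16\sqrt{N(\epsilon/2,\delta/2)\vee1}/(\delta\epsilon^2)$. Then the rule abstains with probability at most $6\delta$ for all sufficiently large $M$.
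\end{theorem}

The number of labels is again $d^{(\log(1/r)+O(1))/r^2}$. The pool is exponentially large, as Proposition~\ref{prop:nec}(b) requires. The proof is in Supplementary Material~\ref{pf:pool}.

\subsection{Polynomial-time inference for log-concave predictions}

A shape constraint removes the need for a pool. Let $\mathcal L(\lambda,c_1)$ consist of the $\lambda$-regular log-concave laws $\nu$ such that
\begin{equation}\label{eq:approx}
\inf_{\deg P\le k}\|g-P\|_{L^2(\nu)}\le c_1/\sqrt k\qquad\text{for all $1$-Lipschitz $g$ and all }k\ge1,
\end{equation}
where $P$ ranges over polynomials. \citet{bk} studied this property. It was recently shown to hold, with a universal $c_1$, for every $1$-strongly log-concave law \citep{gaussrate}.

\begin{theorem}[Unknown log-concave law]\label{thm:poly}
Let $\epsilon=10^{-4}\lambda^2r\delta^{3/2}$ and $k=\lceil c_1^2/(r\epsilon)^2\rceil$. Regress $W$ by least squares on the monomials in $Z$ of degree at most $k$, and let $\widehat Q$ be the mean squared norm of the fitted values. Return $B_S$ if $\widehat Q\le2\epsilon^2/\delta$, and abstain otherwise.

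There are constants $c,d_0$, depending only on $\lambda,r,\delta,c_1$, such that the following holds for $d\ge d_0$, $n\ge c\,d^{2k}$, every $\nu\in\mathcal L(\lambda,c_1)$ and every law in $\mathcal P(\nu)$. The rule returns a ball that is not self-consistent with probability at most $4\delta$. If $\CE\le\epsilon$, it abstains with probability at most $\delta$.
\end{theorem}

For fixed $\lambda$, $\delta$ and $c_1$, the sample size and running time are $d^{O(r^{-4})}$. The proof is in Supplementary Material~\ref{pf:poly}.

\subsection{Label set prediction with local coverage}

Now let $Y$ take values in any space $\mathcal Y$. Let $Z\in\R^d$ be any function of $X$, such as the logits of a classifier or $X$ itself. Assume that its law is known and satisfies \eqref{eq:lsi}. Given prediction sets $L_1(x)\subseteq\dots\subseteq L_J(x)=\mathcal Y$, put $F_j(s)=\PP(Y\in L_j(X)\mid Z\in B_s)$. With $\phi_1,\dots,\phi_N$ as in Algorithm~\ref{alg}, estimate $F_j$ from the sample $D=\{(X_a,Y_a)\}_{a=1}^n$ by
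\[
\widehat F_j(s)=\frac1n\sum_{a=1}^n\one\{Y_a\in L_j(X_a)\}\sum_{i\le N}\phi_i(Z_a)\,T_\delta\phi_i(s).
\]
Fix $\beta\in(0,1)$ and $0<t\le\beta/2$. Let $\hat\jmath$ be the least $j$ with $\widehat F_j(S)\ge1-\beta+t$, or $J$ if there is none.

\begin{theorem}[Coverage on exponentially small strata]\label{thm:sets}
Let $\epsilon=t\sqrt{\delta/(2J)}$ and $n\ge N(\epsilon,\delta)/\epsilon^2$. With probability at least $1-3\delta-e^{-d/2}$ over $(D,S)$,
\[
\PP\big(Y_0\in L_{\hat\jmath}(X_0)\mid S,D\big)\ge1-\beta\quad\text{and}\quad\hat\jmath\le\min\{j:F_j(S)\ge1-\beta+2t\}.
\]
\end{theorem}

By Lemma~\ref{lem:rank}, the required $n$ is polynomial in $d$ for fixed $r,t,\delta,J$. The second conclusion compares the reported set with that of an oracle who knows the outcome law in the stratum. The proof is in Supplementary Material~\ref{pf:sets}.

\section{Related Work}\label{sec:rel}

\paragraph{Conditional inference.}
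The self-consistency condition, and the strategy of finding strata whose mean prediction is away from the boundary, come from \citet{picpi}. The closest earlier result on unvisited strata is that of \citet{leebarber}. Their method uses repeated observations within strata, and their lower bound shows that repeats are essential for a fixed partition. Our regions have probability far below $n^{-2}$. \citet{gibbs} obtain coverage relative to a chosen class of functions; Lemma~\ref{lem:rank} identifies a class of polynomial dimension that accounts for most balls. \citet{hore} introduced random centers in localized conformal prediction. The conditional bounds of \citet{conrad} for that method assume smoothness and are governed by the local sample size.

\paragraph{Calibration.}
Quadratic tests like $\widehat\Theta$ are classical \citep{ingster}. \citet{tcal} use them to test calibration in fixed dimension, and \citet{smooth} measure the calibration of a scalar prediction after smoothing. Exponential worst-case bounds have motivated weaker multiclass notions \citep{ghr}. One weaker notion is low-degree calibration \citep{lowdeg}; Theorem~\ref{thm:poly} shows when such a condition implies a local guarantee. Polynomial bounds are known for online calibration in high dimensions \citep{peng,fishelson}. There the forecaster chooses its own predictions, whereas here the model is given and is left unchanged.

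\paragraph{Spectral estimates and learning.}
We use the hypercontractivity theorem of \citet{kook}. Deriving eigenvalue bounds from hypercontractivity or from traces of powers is an established method \citep{dsc,abs,milman}, and our iteration with summable losses is in the style of Moser's. The estimates of \citet{milman} concern diffusions with curvature bounds. Lemma~\ref{lem:rank} concerns averages over balls under \eqref{eq:lsi} alone, with the constant needed to match our lower bound. \citet{bk} learn Lipschitz regression functions from polynomially many samples under \eqref{eq:approx}. We apply that property to test functions, so the regression function can be arbitrary.

\section{Conclusions}\label{sec:con}

The probability of a stratum does not determine whether its mean can be certified. For regular predictions, self-consistent regions of exponentially small probability can be certified from polynomially many labels. To first order in the exponent, randomly centered balls are optimal among all regions, and the Gaussian is the hardest regular law.

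These results locate a statistical boundary. The exponents are large, and we do not claim that Algorithm~\ref{alg} is computationally efficient. It remains open whether polynomially many observations in total suffice when $\nu$ is known only to be regular, and whether the exponent in Theorem~\ref{thm:poly} can be lowered to the optimal one.

\appendix
\begin{center}{\large\bf Supplementary Materials}\end{center}

\section{Proofs}

We use four known facts.
\begin{enumerate}
\item[(F1)] Under \eqref{eq:lsi}, every $1$-Lipschitz $g$ satisfies $\Var g(Z)\le1$ and $\PP(g(Z)\ge\E g(Z)+t)\le e^{-t^2/2}$ for $t\ge0$ \citep[Chapter 5]{bgl}.
\item[(F2)] Under \eqref{eq:lsi}, let $U$ be $Z$ plus independent $\mathcal N(0,r^2I)$ noise. Then, for $q>1$,
\[
\big\|\E[\phi(Z)\mid U]\big\|_{1+(1+r^2)(q-1)}\le\|\phi(Z)\|_q
\]
\citep[Theorem 1.2]{kook}.
\item[(F3)] If $Z_1,\dots,Z_n$ are i.i.d.\ $\mathcal N(0,I_d)$ and $q\ge2$, the Chevet--Gordon inequality \citep{gordon} gives
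\[
\E\sup_{\|x\|=1}\Big(\sum_a|\langle x,Z_a\rangle|^q\Big)^{1/q}\le\sqrt d+\sqrt q\,n^{1/q}.
\]
\item[(F4)] Under a log-concave law, polynomials of degree at most $k$ satisfy $\|P\|_4\le c_2^k\|P\|_2$, with $c_2$ universal. This is Bourgain's inequality; see \citet[Proposition 2.3]{bk}.
\end{enumerate}
We write $\omega_d$ for the volume of the unit ball in $\R^d$.

\subsection{Proof of Theorem~\ref{thm:valid}}\label{pf:valid}

We may assume that $n\ge16\sqrt{N\vee1}/(\delta\epsilon^2)$, since otherwise the rule abstains. Let $f_i=\E[\phi_i(Z)W]$ and $\Theta=\sum_{i\le N}\sigma_i^2\|f_i\|^2=\E\widehat\Theta$. Since $\|f\|_2\le1$, the singular value decomposition gives
\[
\Theta\le\|T_\delta f\|_2^2\le\Theta+\epsilon^2 .
\]
The kernel of the U-statistic $\widehat\Theta$ has second moment at most $\sum_{i\le N}\sigma_i^4\le N$. Its conditional mean given one argument is $\langle W,\sum_i\sigma_i^2\phi_i(Z)f_i\rangle$, which has second moment at most $\sum_i\sigma_i^4\|f_i\|^2\le\Theta$. Hoeffding's variance formula yields
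\[
\Var\widehat\Theta\le\frac{4\Theta}n+\frac{4N}{n^2}\le\frac{\delta\epsilon^2\Theta}4+\frac{\delta\epsilon^4}{64}.
\]

If $\Theta\ge3\epsilon^2$, passing requires a deviation of at least $\Theta/3$. By Chebyshev's inequality this has probability at most $9(\delta/12+\delta/576)<\delta$. If $\Theta<3\epsilon^2$, then $\|T_\delta f\|_2^2\le4\epsilon^2$, so
\[
\PP\big(S\in\Omega_\delta,\ \|Tf(S)\|>2\epsilon/\sqrt\delta\big)\le\delta.
\]
This proves the first claim in both cases, and \eqref{eq:suff} gives self-consistency.

If $\|T_\delta f\|_2\le\epsilon$, then $\Theta\le\epsilon^2$. Failing then requires a deviation of at least $\epsilon^2$, which has probability at most $\delta/4+\delta/64$. \qed

\subsection{Proof of Lemma~\ref{lem:hyper}}\label{pf:hyper}

The set $\{m/V<\gamma\mu\}$ has $\tnu$-mass at most $\gamma$. So does the part of $\{m<\gamma(r/3)^d\}$ inside $B(\E Z,3\sqrt d)$, because that ball has volume $(3/r)^dV$. If $S$ lies outside that ball, then $\|Z_0-\E Z\|>2\sqrt d$. By (F1) we have $\E\|Z-\E Z\|\le\sqrt d$, so this event has probability at most $e^{-d/2}$. The first claim follows.

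The ratio of the uniform density on $B(0,R)$ to the $\mathcal N(0,r^2I)$ density is at most
\[
\frac{(2\pi er^2)^{d/2}}V=\Big(\frac{2e}d\Big)^{d/2}\Gamma\Big(\frac d2+1\Big)\le\sqrt{\pi d}\,e^{1/(6d)}\le2\sqrt d,
\]
by Stirling's bound. Let $q,q'>1$ satisfy $(q-1)(q'-1)=1/(1+r^2)$. Take $\phi,g\ge0$ with $g$ supported on $\Omega_\gamma$. Using H\"older's inequality, (F2), and $\mu\le m/(\gamma V)$ on $\Omega_\gamma$, we get
\begin{align*}
\E[\phi(Z_0)g(S)]&\le2\sqrt d\,\E[\phi(Z)g(U)]\le2\sqrt d\,\|\phi\|_{L^q(\nu)}\|g\|_{L^{q'}(\mu)}\\
&\le A\,\|\phi\|_{L^q(\nu)}\|g\|_{L^{q'}(\tnu)}.
\end{align*}
The conjugate exponent of $q'$ is $1+(1+r^2)(q-1)$, so duality gives the bound for $T_\gamma$. The condition on $q,q'$ is symmetric, so it also gives the bound for $T_\gamma^*$. \qed

\subsection{Proof of Lemma~\ref{lem:rank}}\label{pf:rank}

\paragraph{Step 1: Reduce the loss at large exponents.}
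Let $H$ be $T_\gamma$ or $T_\gamma^*$. It preserves positivity and $H1\le1$, so $|H\phi|^a\le H|\phi|^a$ for $a\ge1$. Given $q\ge2$, take $a=\sqrt q$ and apply Lemma~\ref{lem:hyper} to $|\phi|^a\in L^a$. Since $a\,(1+(1+r^2)(a-1))=q\,(1+r^2(1-1/a))$, we obtain
\begin{equation}\label{eq:step}
\|H\phi\|_{q(1+r^2(1-q^{-1/2}))}\le A^{1/\sqrt q}\,\|\phi\|_q .
\end{equation}

\paragraph{Step 2: Iterate.}
Set $q_0=2$ and $q_{j+1}=q_j(1+r^2(1-q_j^{-1/2}))$. Then $q_j\ge2(1+r^2/4)^j$. By concavity in $r^2\in[0,1]$, we have $1-(1+r^2/4)^{-1/2}\ge0.105\,r^2$. Summing a geometric series gives
\[
\sum_{j\ge0}q_j^{-1/2}\le7/r^2 .
\]
Let $\ell=\log(1+r^2)\le r^2$. Since $\log(1+\theta r^2)\ge\theta\ell$ for $\theta\in[0,1]$,
\[
\log q_j\ge\ell\sum_{i<j}(1-q_i^{-1/2})\ge j\ell-7 .
\]
Hence $q_{k-1}\ge b$. On $\Omega_\gamma$ we have $m\ge e^{-b}$, so Jensen's inequality gives $\|T_\gamma\phi\|_\infty\le e^{b/q}\|\phi\|_q$. Let $H_k=T_\gamma T_\gamma^*T_\gamma\cdots$ be the alternating product of $k$ factors. Apply \eqref{eq:step} to its $k-1$ rightmost factors and the last bound to its leftmost factor. This gives
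\[
\|H_k\|_{2\to\infty}\le eA^{7/r^2}.
\]

\paragraph{Step 3: Count.}
For an operator into $L^2$ of a probability measure, the Hilbert--Schmidt norm is at most the $L^2\to L^\infty$ norm. The singular values of $H_k$ are the $k$th powers of those of $T_\gamma$. Therefore $N(\epsilon,\gamma)\,\epsilon^{2k}\le e^2A^{14/r^2}$. The second claim follows from $A=2\sqrt d/\gamma$ and $\log b=\log d+O_{r,\gamma}(1)$. \qed

\subsection{Proof of Lemma~\ref{lem:depth}}\label{pf:depth}

Let $\rho=\sqrt{\lambda d}/4$. For any $x$ we have $\E\|Z-x\|^2\ge\lambda d$, so (F1) gives $\E\|Z-x\|\ge\sqrt{\lambda d-1}\ge3\rho$. The tail bound in (F1) then gives $\nu(B(x,\rho))\le e^{-2\rho^2}=e^{-\lambda d/8}$.

Given $S$, draw $Z',Z''$ independently from $\nu$ conditioned on $B_S$. Define their overlap
\[
O=\frac{\vol\big(B(Z',\rho)\cap B(Z'',\rho)\big)}{\omega_d\rho^d}.
\]
Apply Lemma~\ref{lem:hyper} with $q=1+1/(1+r^2)$. The target exponent is $2$, and $2/q-1=r^2/(2+r^2)\ge r^2/3$. Since $\int\nu(B(x,\rho))\,dx=\omega_d\rho^d$,
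\begin{align}
\E[\one_{\Omega_\gamma}(S)\,O]&=\frac1{\omega_d\rho^d}\int\|T_\gamma\one_{B(x,\rho)}\|_2^2\,dx\notag\\
&\le\frac{A^2}{\omega_d\rho^d}\int\nu(B(x,\rho))^{2/q}\,dx\le A^2e^{-\lambda r^2d/24}.\label{eq:overlap}
\end{align}

Now suppose $h(S)\le\eta r$, where $\eta=\lambda^2/1600$. Then
\[
\E\big[\|Z'-Z''\|^2\mid S\big]=2\E\big[\|Z'-S\|^2\mid S\big]-2\big\|\E[Z'\mid S]-S\big\|^2\le4\eta R^2 .
\]
So with conditional probability at least $1/2$, the ratio $t=\|Z'-Z''\|/(2\rho)$ satisfies $t^2\le2\eta R^2/\rho^2=\lambda r^2/50$. The intersection of the two balls then contains a double cone with base radius $\rho\sqrt{1-t^2}$ and height $\rho(1-t)$ on each side. Using $\omega_d\le2\omega_{d-1}$,
\[
O\ge\frac{(1-t)(1-t^2)^{(d-1)/2}}d\ge\frac{e^{-\lambda r^2d/50}}{2d}.
\]
Comparing with \eqref{eq:overlap}, and using $1/24-1/50\ge1/50$, completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:main}: upper bound}\label{pf:upper}

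Take $\delta,\epsilon$ as stated and $n=\lceil16\sqrt{\bar N}/(\delta\epsilon^2)\rceil$, where $\bar N\ge1$ is the bound on $N(\epsilon,\delta)$ from Lemma~\ref{lem:rank}. Condition (i) follows from Theorem~\ref{thm:valid}. Note that $4\epsilon/\sqrt\delta<\lambda^2r/1600$. If $\CE\le\epsilon$, Theorem~\ref{thm:valid} and Lemmas~\ref{lem:hyper} and~\ref{lem:depth} bound the abstention probability by
\[
\delta+2\delta+e^{-d/2}+16d^2\delta^{-2}e^{-\lambda r^2d/50}.
\]
This is at most $4\delta=\alpha$ for large $d$, uniformly in $\nu$. Since $1/\log(1+x)\le1/x+1/2$,
\[
\limsup_{d\to\infty}\frac{\log n}{\log d}\le\Big(\frac1{r^2}+\frac12\Big)\log\frac1\epsilon+\frac7{2r^2}.
\]
Substituting $\log\frac1\epsilon\le\log\frac1r+2\log\frac1{\lambda\alpha}+10$ and $r^2\log\frac1r\le1$ gives the claim. \qed

\subsection{Proof of Theorem~\ref{thm:main}: lower bound}\label{pf:lower}

The bound is trivial unless $r\le10^{-5}$. Let $\theta=1-r^2/(1-3r)^2$, and let $k$ be the largest even integer with $\theta^{k/2}\ge3000\,r$. Since $\log(1/\theta)\le r^2/(1-6r)$, we have $k\ge4$ and
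\[
\frac{k-1}2\ge\frac{1-6r}{r^2}\log\frac1{3000\,r}-\frac32\ge\frac{\log(1/r)-12}{r^2}.
\]
Let $\nu=\mathcal N(0,I_d)$, which is $\lambda$-regular. Suppose that along a sequence $d\to\infty$ some rule certifies at level $1/3$ with $n=o(d^{(k-1)/2})$. We derive a contradiction.

\paragraph{Step 1: A random alternative.}
Write $u(z)=z/\|z\|$. Let $G(z)=\langle g,u(z)^{\otimes k}\rangle$, where $g$ is a standard Gaussian tensor. This field has covariance
\[
K(z,z')=\langle u(z),u(z')\rangle^k\in[0,1].
\]
Let $P_G\in\mathcal P(\nu)$ be the law with $Y=Z+\xi\,(1,\dots,1)$, where $\xi\in\{\pm1\}$ and $\E[\xi\mid Z]=\sin(G(Z)/10)$. If $\nu(C)>0$, let $\nu_C$ be $\nu$ conditioned on $C$, and put
\[
\Delta_C(G)=\int\sin(G/10)\,d\nu_C .
\]
If $C$ has radius $r$ and is self-consistent, then $\E[Y\mid Z\in C]$ and $\E[Z\mid Z\in C]$ lie in a common ball of Euclidean radius $R$. So self-consistency under $P_G$ requires
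\begin{equation}\label{eq:need}
|\Delta_C(G)|\le2r .
\end{equation}
We show that, on average over $G$, the rule errs with probability greater than $1/3$.

\paragraph{Step 2: Geometry of the sample.}
Put $u_a=u(Z_a)$ and $\Sigma=(K(Z_a,Z_b))_{a,b=1}^n$. On an event $\mathcal E$ of probability $1-o(1)$,
\begin{gather*}
\max_{0\le a\le n}\Big|\frac{\|Z_a\|}{\sqrt d}-1\Big|=o(1),\qquad\max_{0\le a<b\le n}|\langle u_a,u_b\rangle|=o(1),\\
\|\Sigma-I\|_{\HS}=o(1),\qquad\sup_{\|x\|=1}\sum_{a=1}^n|\langle x,u_a\rangle|^{k-1}\le2 .
\end{gather*}
The first two statements follow from Gaussian tail bounds, since $n$ is polynomial in $d$. The third follows from $\E\|\Sigma-I\|_{\HS}^2\le n^2(2k-1)!!/d^k\to0$. For the fourth, use (F3) with $q=k-1$, where $n^{1/q}=o(\sqrt d)$. The supremum in (F3) is a $1$-Lipschitz function of the sample. By (F1) it is at most $(1+o(1))\sqrt d$ with probability $1-o(1)$, and we divide by $\min_a\|Z_a\|$.

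Every returned region lies in $B(Z_0,2R)$. On $\mathcal E$, for large $d$, every $z$ in this ball satisfies
\[
\|z\|\ge(1-3r)\sqrt d,\qquad\max_{1\le a\le n}|\langle u(z),u_a\rangle|\le\frac{2r+o(1)}{1-3r}\le3r .
\]
Hence $\sum_{a=1}^nK(z,Z_a)\le6r$. In the same way, the off-diagonal row sums of $\Sigma$ are $o(1)$, so $\|\Sigma^{-1}\|_{1\to1}\le2$. The weights $w(z)=\Sigma^{-1}(K(z,Z_a))_{a=1}^n$ therefore satisfy
\begin{equation}\label{eq:weights}
\|w(z)\|_1\le12r\qquad\text{for all }z\in B(Z_0,2R).
\end{equation}

\paragraph{Step 3: Separate the field from the labels.}
Fix $Z_0,\dots,Z_n$ in $\mathcal E$. Let $G'$ be a copy of $G$, and let $v\sim\mathcal N(0,\Sigma)$ be independent of it. By Gaussian conditioning we may realize the field as
\[
G(z)=G'(z)+\sum_{a=1}^nw_a(z)\big(v_a-G'(Z_a)\big).
\]
Then $G(Z_a)=v_a$, so the labels depend on the field only through $v$.

Now replace the law of $v$ by $\mathcal N(0,I_n)$. By Pinsker's inequality, this changes every probability by $O(\|\Sigma-I\|_{\HS})=o(1)$. We work in the modified experiment from here on. The pairs $(v_a,\xi_a)$ are independent. Since the sine is odd, each $\xi_a$ is a fair sign independent of $|v_a|$. The rule thus behaves as it does under the calibrated law $P_0$.

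Condition further on the labels and on the rule's randomness, and suppose it returns a region $C$. If $\nu(C)=0$ it errs, so assume $\nu(C)>0$. The field $G'$ retains its law, and $\E|v_a|\le1$. By \eqref{eq:weights},
\begin{equation}\label{eq:couple}
\E|\Delta_C(G)-\Delta_C(G')|\le\frac{2\cdot12r}{10},\quad\text{so}\quad\PP\big(|\Delta_C(G)-\Delta_C(G')|>24r\big)\le0.1 .
\end{equation}

\paragraph{Step 4: The field does not average out.}
Let $z,z'$ be independent draws from $\nu_C$. Then $\E\|z-z'\|^2\le2R^2$, and
\[
\|z-z'\|^2\ge2\|z\|\|z'\|\big(1-\langle u(z),u(z')\rangle\big).
\]
Thus $\E\langle u(z),u(z')\rangle\ge\theta$. Since $k$ is even, Jensen's inequality shows that the centered Gaussian variable $\bar G=\int G'd\nu_C$ has variance
\[
\tau^2=\E K(z,z')\ge\theta^k\ge(3000\,r)^2 .
\]
Put $t=1/10$ and $c=te^{-t^2/2}>0.099$. The centered field $\sin(tG')-cG'$ has covariance
\[
e^{-t^2}\big(\sinh(t^2K)-t^2K\big)\le c^2t^4K/5,
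\]
because $0\le K\le1$. Hence $\Var(\Delta_C(G')-c\bar G)\le c^2t^4\tau^2/5$, and Chebyshev's inequality gives
\[
\PP\big(|\Delta_C(G')|\le c\tau/10\big)\le\PP(|\bar G|\le\tau/5)+20t^4<0.2 .
\]
Since $c\tau/10>26r$, this and \eqref{eq:couple} show that \eqref{eq:need} fails with conditional probability at least $0.7$.

Under $P_0$ the rule returns a region with probability at least $2/3$. Its error probability under $P_G$, averaged over $G$, is therefore at least $0.7\cdot\frac23-o(1)>\frac13$. This contradicts (i). \qed

\subsection{Proof of Proposition~\ref{prop:nec}}\label{pf:nec}

By Lemma~\ref{lem:depth}, balls of Euclidean radius $2R$ have mass at most $\eta=e^{-\lambda d/8}$. As in \eqref{eq:need}, a region of radius $r$ on which $\xi$ is constant cannot be self-consistent, because $2r<1$.

(a) Fix $z$, and modify $P_0$ by setting $\xi=1$ on $B(z,2R)$. This changes the law of $D$ by at most $n\eta$ in total variation. Under the modified law, no region containing $z$ is self-consistent. So under $P_0$ the point $z$ is covered with probability at most $\alpha+n\eta$. Now integrate over $z\sim\nu$.

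(b) Draw $K=\lceil\eta^{-1/3}\rceil$ pairs from $P_0$, and let $P'$ be their empirical law. Except with probability $K^2\eta/2$, their predictions are more than $2R$ apart. In that case no region is self-consistent under $P'$, so the rule returns one with probability at most $\alpha$. Averaged over $P'$, a sample of size $M$ from $P'$ is within $M^2/(2K)$ of a sample from $P_0$ in total variation. The sum of the two error terms is at most $3M^2\eta^{1/3}$. \qed

\subsection{Proof of Theorem~\ref{thm:pool}}\label{pf:pool}

Let $P_M$ be the empirical law of the pool together with its unobserved labels. A superscript $M$ marks quantities computed under $P_M$. First consider the rule that may use the test label when it is drawn. Abstaining in that case cannot create errors, and it adds at most $n/M$ to the abstention probability. By exchangeability, given $P_M$, the test pair and the $n$ labeled pairs are i.i.d.\ from $P_M$. Hence Theorem~\ref{thm:valid} applies under $P_M$.

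\paragraph{Validity.}
Outside an event of probability $\delta$, any returned ball satisfies $\|T^Mf^M(S)\|\le2\epsilon/\sqrt\delta$ and $h^M(S)\ge4\epsilon/\sqrt\delta$. The mean $\bar Y$ of the pool outcomes with predictions in $B_S$ then lies in $B_S$, at distance at least $2\epsilon\sqrt{d/\delta}$ from its boundary. Also $S\in\Omega^M_\delta$, so at least $\epsilon^{-2}$ pool predictions lie in $B_S$.

Condition only on $S$ and on which pool predictions lie in $B_S$. The corresponding pairs, including the test pair, are i.i.d.\ from the population law given $Z\in B_S$. They satisfy $\|Y-S\|\le2\sqrt d$. If there are at least $\epsilon^{-2}$ of them, Chebyshev's inequality shows that
\[
\big\|\bar Y-\E[Y\mid Z\in B_S]\big\|>2\epsilon\sqrt{d/\delta}
\]
has conditional probability at most $\delta$. A union bound gives the first claim.

\paragraph{Abstention.}
Fix $d$ and $n$, and let $M\to\infty$. By the uniform law of large numbers for bounded VC-type classes, the pool averages of $\one_{B_s}(Z)$, $(Z-s)\one_{B_s}(Z)$, $W\one_{B_s}(Z)$ and $e^{-\|Z-s\|^2/(2r^2)}$ converge uniformly in $s$, almost surely. Hence eventually
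\[
\Omega_{2\delta}\subseteq\Omega_\delta^M\subseteq\Omega_{\delta/2}.
\]
Moreover $m^M/m\to1$, $h^M\to h$ and $T^Mf^M\to Tf$ uniformly on $\Omega_{\delta/2}$. In particular $\limsup_M\|T_\delta^Mf^M\|_2\le\CE<\epsilon$.

The nonzero squared singular values of $T_{\delta/2}$ are the nonzero eigenvalues of $\E[\chi_Z\otimes\chi_Z]$ on $L^2(ds)$, where
\[
\chi_z(s)=\one\{s\in\Omega_{\delta/2},\,z\in B_s\}/\sqrt{Vm(s)}.
\]
The norms $\|\chi_z\|_2$ are bounded, so the pool average of $\chi_Z\otimes\chi_Z$ converges almost surely in Hilbert--Schmidt norm. The corresponding operator for $T_\delta^M$ is this average multiplied on both sides by $\one_{\Omega_\delta^M}\sqrt{m/m^M}\le1+o(1)$. Thus eventually $N^M(\epsilon,\delta)\le N(\epsilon/2,\delta/2)$.

By Theorem~\ref{thm:valid}, \textsc{Calibration} fails with probability at most $\delta+o(1)$. For large $M$, the other two checks succeed whenever $S\in\Omega_{2\delta}$ and $h(S)>\lambda^2r/1600$. By Lemmas~\ref{lem:hyper} and~\ref{lem:depth}, this fails with probability less than $5\delta$ when $d$ is large. \qed

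\subsection{Proof of Theorem~\ref{thm:poly}}\label{pf:poly}

Let $\Pi$ be the orthogonal projection in $L^2(\nu)$ onto polynomials of degree at most $k$.

\paragraph{Step 1: Low degrees control ball averages.}
If $|g|\le1$, then $T^*g(z)=V^{-1}\int_{B(z,R)}g$ is bounded by $1$. Bounding the volume of the symmetric difference of two balls shows that it is Lipschitz with constant
\[
\frac{2\omega_{d-1}}{R\,\omega_d}\le\frac1R\sqrt{\frac{2(d+1)}\pi}\le\frac1r .
\]
By \eqref{eq:approx}, $\|(I-\Pi)T^*g\|_2\le\epsilon$. For scalar $\phi$, taking $g=\operatorname{sign}(T\phi)$ gives
\[
\|T\phi\|_1=\langle\phi,T^*g\rangle\le\|\Pi\phi\|_2+\epsilon\|\phi\|_2 .
\]
Apply this to $\phi=\langle\zeta,f\rangle$ and average over $\zeta\sim\mathcal N(0,I_d)$. We obtain
\begin{equation}\label{eq:low}
\E\|Tf(S)\|\le\sqrt{\pi/2}\,\big(\|\Pi f\|_2+\epsilon\big).
\end{equation}

\paragraph{Step 2: The regression.}
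Let $\psi$ be the column vector of an orthonormal basis of the range of $\Pi$. Its length $K$ is at most $(d+1)^k$. Put
\[
\widehat\Sigma=\frac1n\sum_a\psi(Z_a)\psi(Z_a)^\top,\qquad\widehat\Lambda=\frac1n\sum_a\psi(Z_a)W_a^\top,\qquad\Lambda=\E\widehat\Lambda .
\]
Then $\|\Lambda\|_{\HS}=\|\Pi f\|_2$ and $\E\|\widehat\Lambda-\Lambda\|_{\HS}^2\le K/n$. By (F4), $\E\|\widehat\Sigma-I\|_{\HS}^2\le c_2^{4k}K^2/n$. For $c$ large enough, we have $K/n\le\epsilon^2$, and with probability at least $1-\delta$ both $\|\widehat\Sigma-I\|_{\HS}\le1/2$ and $\|\widehat\Lambda-\Lambda\|_{\HS}\le\epsilon$. On this event
\[
\widehat Q=\operatorname{tr}\big(\widehat\Lambda^\top\widehat\Sigma^{-1}\widehat\Lambda\big)\ge\tfrac12\|\widehat\Lambda\|_{\HS}^2,\qquad\text{so}\qquad\|\Pi f\|_2\le(2\widehat Q)^{1/2}+\epsilon .
\]

\paragraph{Step 3: Conclusion.}
If $\|\Pi f\|_2>3\epsilon/\sqrt\delta$, Step 2 shows that the rule returns a ball with probability at most $\delta$. Otherwise \eqref{eq:low} gives $\E\|Tf(S)\|\le6\epsilon/\sqrt\delta$, and so $\PP(\|Tf(S)\|>\lambda^2r/1600)\le\delta$. By Lemmas~\ref{lem:hyper} and~\ref{lem:depth}, $\PP(h(S)\le\lambda^2r/1600)\le3\delta$ for large $d$. Now \eqref{eq:suff} proves the first claim.

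Given the predictions, the fitted values are an orthogonal projection, of rank at most $K$, of the $W_a$. These are independent, with means $f(Z_a)$ and norms at most $1$. Hence $\E\widehat Q\le\CE^2+K/n$, which is at most $2\epsilon^2$ when $\CE\le\epsilon$. Markov's inequality gives the second claim. \qed

\subsection{Proof of Theorem~\ref{thm:sets}}\label{pf:sets}

Let $g_j(z)=\PP(Y\in L_j(X)\mid Z=z)$, so that $F_j=Tg_j$. The coefficient of $T_\delta\phi_i$ in $\widehat F_j$ is unbiased for $\langle g_j,\phi_i\rangle$ and has variance at most $1/n$. The functions $T_\delta\phi_i$ are orthogonal with norms at most $1$, and the omitted singular values are at most $\epsilon$. Therefore
\[
\E\int_{\Omega_\delta}(\widehat F_j-F_j)^2\,d\tnu\le\frac Nn+\epsilon^2\le2\epsilon^2 .
\]
By Markov's inequality, a union bound and Lemma~\ref{lem:hyper}, we have $\max_j|\widehat F_j(S)-F_j(S)|\le t$ with probability at least $1-3\delta-e^{-d/2}$. On this event $F_{\hat\jmath}(S)\ge1-\beta$, and every $j$ with $F_j(S)\ge1-\beta+2t$ meets the threshold that defines $\hat\jmath$. Finally, given $(S,D)$, the test pair has the law of $(X,Y)$ conditioned on $Z\in B_S$. Its conditional coverage is therefore $F_{\hat\jmath}(S)$. \qed

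\end{document}
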